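# THE ALGORITHM "CAPACITY" WHEN FOUR AUGMENTATIONS SUFFICE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The algorithm Capacity of Edmonds and Karp always augments along a path of largest capacity. We study it on directed networks, starting from the zero flow, when some maximum flow consists of few paths. If three paths suffice, Capacity stops within five iterations, and five may be needed. If four paths suffice, its worst case over all ways of breaking ties is already that of unrestricted networks: $\Theta(m\log U)$ iterations, for $m$ arcs and integer capacities at most $U$, where $m$ is large and $U\ge m^3$. A second class of networks, on which forty augmentations suffice, forces $\Omega(m\log U)$ iterations under every tie-breaking rule, for large $m$ and $U\ge m^{10}$.

*Key words.* Network flows, Maximum flow problem, Augmenting paths, Greedy algorithms, Lower bounds.

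## 1. Introduction

Let $N$ be a directed network with source $s$, sink $t$ and $m$ arcs of positive capacity. Parallel and opposite arcs are allowed, and subdivision removes them without affecting our results. Given a feasible flow, the *residual* of an arc is its unused capacity in its own direction, and its flow in the opposite direction. An *augmenting path* is an elementary $(s,t)$-path with positive residuals, and its *capacity* is the least of these. An *augmentation* sends this amount along the path.

The algorithm Capacity [4] repeatedly augments along a path of largest capacity, which we call a *widest* path. A *run* is any sequence of such augmentations starting from the zero flow. A flow is a *sum of $k$ paths* if it is a positive combination of $k$ directed $(s,t)$-paths.

With integer capacities at most $U$, every run has $O(m\log(mU))$ iterations ([4], and Corollary 3 of [7]). Zadeh [8] noted that no bound independent of the capacities was known. Queyranne [7] showed that none exists, and gave networks with runs of $\Omega(m\log U)$ iterations. In those networks, however, every maximum flow needs $\Omega(m)$ paths. The factor $m$ is thus present in the solution itself, and one may hope to replace it by the number $k$ of paths in a maximum flow.

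Flows made of few paths were studied by Baier, Köhler and Skutella [2], whose analysis of two widest augmentations anticipates the case $k=2$ below. The closest lower bounds concern the greedy decomposition of a given flow, which never cancels flow. Improving on [6], Cáceres et al. [3] showed that it may use $\Omega(m)$ paths when $O(\log m)$ suffice. Their examples, like ours, use a wide path that crosses one cut many times. Our final stages use Queyranne's cycle, which is a form of Euclid's algorithm (see also [1]).

We determine exactly for which $k$ a short solution improves the worst case of Capacity:

| paths in a maximum flow | 1 | 2 | 3 | at most $k$, for any $k\ge4$ |
|---|---|---|---|---|
| longest run ($m$ large, $U\ge m^3$) | 1 | 2 | 5 | $\Theta(m\log U)$ |

Section 2 treats $k\le3$. Section 3 treats $k=4$, with ties broken adversarially. Section 4 obtains the same order for every tie-breaking rule, with $k=40$ and $U\ge m^{10}$. In that range, the worst ratio between the number of iterations of Capacity and the least possible number of augmentations is therefore $\Theta(m\log U)$, whatever the rule.

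## 2. Networks with at most three paths

**Theorem 1.** *Let the capacities be real, and let some maximum flow be a sum of $k$ paths. For $k=1,2,3$, every run of Capacity has at most $1,2,5$ iterations respectively. These bounds are attained.*

**Proof.** The case $k=1$ is clear. Let the paths be $Q_1,\dots,Q_k$, with weights $w_1\ge\dots\ge w_k$. Let iteration $i$ send $\delta_i$ along $P_i$, and let $\Delta_i$ be the flow value still missing afterwards. We have $\delta_1\ge w_1$.

A *cut* is a vertex set $X$ containing $s$ but not $t$. For an arc $e$ with exactly one end in $X$, let $\rho_i(e)$ be its residual out of $X$ after $i$ iterations. Call $X$ *live at time $i$* if all $\rho_i(e)<\Delta_i$. Iteration $i$ lowers a residual by at most $\delta_i$, so a cut that is not live never becomes live again.

If iteration $i+1$ is not the last, the vertices reachable from $s$ through residuals greater than $\delta_{i+1}$ form a cut with all $\rho_i(e)\le\delta_{i+1}<\Delta_i$. We call it the *bottleneck cut* of that iteration. It is live at time $i$.

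Let $X$ be live at time 1, and let $e_l$ be an arc by which $Q_l$ leaves $X$.

If $k=2$, then $\Delta_1\le w_2\le\delta_1$. So $P_1$ never re-enters $X$, and both $e_1$ and $e_2$ must be the arc by which it leaves. This arc has residual at least $\Delta_1$, a contradiction. Hence there are at most two iterations, and two parallel arcs require two.

Now let $k=3$, so that $\Delta_1\le w_2+w_3$. We claim that for some $l$, called a *type* of $X$, two distinct arcs of the cut have residuals at least $w_l$ and $\Delta_1-w_l$ respectively.

* If $P_1$ re-enters $X$ twice or more, two arcs have residual $\delta_1$. Take $l=1$.
* If $P_1$ re-enters once, one arc has residual $\delta_1\ge w_1$. Since $P_1$ leaves twice, either some $e_l$ is not on $P_1$ or two of the $e_l$ coincide. In both cases a second arc has residual at least $w_2+w_3-\delta_1=\Delta_1-w_1$.
* Otherwise $P_1$ crosses the cut on a single arc $e$. As $X$ is live, not all $e_l$ equal $e$. If exactly one differs from $e$, take this arc and $e$. If two differ from $e$, they are distinct because $X$ is live, and we take these two.

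For each $l$, start with the pair $(w_l,\Delta_1-w_l)$ at time 1, and at each later iteration subtract the amount sent from the larger member. At time $i$ the pair has sum $\Delta_i$. We show by induction that, in every live cut of type $l$, the residuals of the two chosen arcs are at least the members of this pair.

Assume this at time $i$, and suppose that iteration $i+1$ is not the last. Its bottleneck cut gives $\delta_{i+1}\ge\Delta_i/2\ge\Delta_{i+1}$. A cut that is still live at time $i+1$ is therefore not re-entered by $P_{i+1}$, so only one of its residuals changes. The residual corresponding to the larger member was at least $\Delta_i/2\ge\Delta_{i+1}$, so it must be the one. This completes the induction.

For a type of the bottleneck cut itself, the larger member was at most $\delta_{i+1}$. The other member is then at least $\Delta_{i+1}$, and no cut of this type is live afterwards. Thus every iteration other than the first and the last eliminates one of the three types, and there are at most five iterations.

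Finally, put in series four bundles of parallel arcs with capacities $(12,9,7)$, $(20,7)$, $(18,9)$ and $(16,11)$. Three paths of weights $11,9,7$ form a maximum flow. Capacity sends $12,8,4,2,1$. #

## 3. Bad networks with four paths

**Theorem 2.** *For all sufficiently large $m$ and all $U\ge m^3$, there is a network with at most $m$ arcs and integer capacities at most $U$ on which four augmentations yield a maximum flow, while some run of Capacity has $\Omega(m\log U)$ iterations.*

We first reduce the theorem to a game on lists of numbers, which represent the residuals across a cut.

A *position* is a finite list of nonnegative *entries*. Order is immaterial, and zero entries may be adjoined. A *move of size $\delta$* subtracts $\delta$ from $b+1$ entries and adds $\delta$ to $b$ others, for some $b\ge0$, leaving all entries nonnegative.

Fix four positive weights with sum $W$, and a sequence $\delta_1\ge\dots\ge\delta_h>0$. A *starting position* is obtained by partitioning the weights and summing each part. A *play* begins at a starting position and makes moves of sizes $\delta_1,\dots,\delta_j$, never raising an entry of its starting position above its starting value. It is *complete* if $j=h$, and *stopped* otherwise. A play *certifies* $\delta_i$ if either

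* it is complete and all its entries are at most $\delta_i$ after $i-1$ moves, or
* it is stopped before move $i$ and all its final entries are at most $\delta_i$.

The *cost* of a play is its number of entries, plus the sum of $b$ over its moves. Moves that lower the same entries and raise the same entries are counted only once.

**Lemma 3.** *Suppose that a set of plays of total cost $M$ contains a complete play and certifies every $\delta_i$. Then there is a network with $O(M)$ arcs and capacities at most $W$, in which four paths with the given weights form a maximum flow and some run begins by sending $\delta_1,\dots,\delta_h$. Its capacities are integers if the weights and the $\delta_i$ are.*

**Proof.** We build one section for each play and put the sections in series.

A section has an entrance $\sigma$ and an exit $\tau$. For every entry $e$ it has vertices $p_e,q_e$ and arcs $(\sigma,p_e)$, $(q_e,\tau)$ of capacity $W$. A starting entry is represented by an arc $(p_e,q_e)$ whose capacity is its starting value. Any other entry is represented by an arc $(q_e,p_e)$ of capacity $W$. In both cases the entry is the residual from $p_e$ to $q_e$.

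A move that lowers $e_0,\dots,e_b$ and raises $f_1,\dots,f_b$ is performed by the elementary path
$$\sigma,\ p_{e_0},q_{e_0},\ q_{f_1},p_{f_1},\ p_{e_1},q_{e_1},\ \dots,\ p_{e_b},q_{e_b},\ \tau .$$
We add its $2b$ missing arcs with capacity $W$, and reuse them when the move is repeated. The complete play shows that $\sum\delta_i\le W$, so the arcs of capacity $W$ always have room. The restriction on starting entries ensures that their arcs carry enough flow when they are raised.

Suppose that the play stops with $E$ entries, the largest being $\mu$. The remaining $\delta_i$ have sum at most $E\mu$. For each of them exceeding $\mu$, add an arc $(\sigma,\tau)$ of capacity $\delta_i$ to carry it. There are at most $E$ such arcs. For the others, add $2E$ arcs $(\sigma,\tau)$ of capacity $\mu$. If some $\delta_i$ fitted on none of these, each would already carry more than $\mu-\delta_i$ and at least $\delta_i$, hence more than $\mu/2$. This is impossible.

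Thus $\delta_i$ can be sent through every section in its turn. In the section of a play certifying $\delta_i$, all residuals from $\sigma$ and the $p_e$ to $\tau$ and the $q_e$ are then at most $\delta_i$. So the chosen path is widest and has capacity exactly $\delta_i$.

Every section carries the four paths through its starting entries. The section of a complete play has a cut of capacity $W$, so their sum is a maximum flow. #

We write $n\times y$ for $n$ copies of the entry or list $y$. The next lemma is the step that cannot be carried out with three weights.

**Lemma 4.** *For every positive integer $u$ there are four integer weights with sum $O(u)$, and 72 nonincreasing integer sizes, all at least $8u$, with the following property. Plays of total cost $O(1)$ certify all these sizes, and reach both $4\times2u$ and $8\times u$ after the last move.*

**Proof.** We use 24 rounds of three moves. A round leads from a quadruple $(a,b,c,d)$ to a quadruple $(a',b',c',d')$. The quadruples are defined backwards from the final one, $(0,8u,0,0)$, and the first gives the weights. In round $j$ put
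$$S=a'+b'+c'+d',\qquad D=2S,\qquad z=\lceil j/3\rceil u,$$
$$(a,b,c,d)=(D+a',\ D+d',\ D-b'+z,\ D-b').$$
The three sizes are
$$\delta=2D-2b'-c'+z,\qquad \delta'=D,\qquad \delta''=D-b' .$$
By backward induction, $z\le8u\le b'$, each of $a,b,c,d$ is at least $S\ge 8u$, and their sum is at most $9S$. Also $a+b+c+d\ge\delta\ge\delta'\ge\delta''\ge S$, so the sizes are nonincreasing. Substitution shows that the following moves are legal.

| row | start | after $\delta$ | after $\delta'$ | after $\delta''$ |
|---|---|---|---|---|
| 1 | $a,\ b,\ c+d$ | $a,\ b,\ c'$ | $a',\ d',\ c',\ D$ | $a',\ b',\ c',\ d'$ |
| 2 | $a,\ b,\ c+d$ | $a,\ b,\ c'$ | $a,\ d',\ c'$ | $a'+b',\ c',\ d'$ |
| 3 | $a,\ b,\ c+d$ | $a,\ b,\ c'$ | $a',\ d',\ c'+D$ | $a',\ b'+c',\ d'$ |
| 4 | $a,\ b,\ c+d$ | $a,\ b,\ c'$ | $a',\ b,\ c'$ | $a',\ b'+d',\ c'$ |
| 5 | $a,\ b+c+d$ | $a,\ b+c'$ | $a',\ D,\ c'+d'$ | $a',\ b',\ c'+d'$ |
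| 6 | $a,\ b+c+d$ | $a,\ b+c'$ | $a',\ b+c'$ | $a',\ b'+c'+d'$ |
| 7 | $a,\ b+d,\ c$ | $a,\ S-a'-z,\ c$ | $a',\ S-a'-z,\ c$ | $a',\ S-a'-z,\ z$ |

In the first round only row 3 raises a starting entry, and $c'+D\le c+d$. After that round, the sum of any position is at most the least weight. So the restriction on starting entries holds here and in every continuation.

By rows 1, 2, 3, 5 and 6, the five positions
$$(a,b,c,d),\quad(a+b,c,d),\quad(a,b+c,d),\quad(a,b,c+d),\quad(a,b+c+d)$$
can all be reached at the start of every round. A play stopped at the first certifies $\delta$. The second moves to $(S+b'-z,c,d)$, where a stopped play certifies $\delta'$. The third moves in two steps to $(a',b'+c'+d',d)$, where a stopped play certifies $\delta''$.

It remains to reach the two final positions. We do so by setting entries aside one at a time. Suppose that before round $3i-2$ a play is at $(a,\ b+c+d-y)$ together with further entries of sum $y\le(i-1)u$. This holds for $i=1$ with $y=0$.

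In the next three rounds, follow either rows 6, 6, 6 or rows 5, 4, 7, with the last entry of each displayed position reduced by $y$. No entry becomes negative, because $y\le z$ and every member of a nonfinal quadruple is at least $8u$. The first choice leaves the further entries as they are. The second adds one of value $iu-y$, bringing their sum to $iu$. Both return the play to a position of the same form.

Making the second choice for all $i$ gives $8\times u$. Making it exactly for even $i$ gives $4\times2u$. In both cases the other two entries end at zero. #

**Lemma 5.** *Let $n\ge4$, and suppose that plays have reached $n\times2u$ and $2n\times u$. Put $u'=u/4$. Stopping the second play certifies the sizes $7u',6u',5u'$ followed by $n-3$ sizes $4u'$. With these sizes the first play can reach either of $(2n-3)\times2u'$ and $(4n-6)\times u'$, at additional cost $O(n)$.*

**Proof.** All the sizes are at least $u$, so they are certified. In units of $u'$, the two continuations are
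$$n\times8\to(1,\ (n-1)\times8)\to((n-1)\times2,\ 7,\ (n-3)\times6)\to(n\times2,\ (n-3)\times6),$$
$$n\times8\to(n\times1,\ (n-1)\times7)\to((2n-1)\times1,\ (n-2)\times6)\to((3n-3)\times1,\ (n-3)\times5).$$
Each of the remaining $n-3$ moves subtracts 4 from one large entry. #

**Proof of Theorem 2.** Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. Fix $J\ge2$ and $\nu\ge3$, and put $n=2^{J-2}$, $\alpha=F_{\nu+1}$, $\beta=F_\nu$ and $u=2\alpha$. Apply Lemma 4 with $4^Ju$ in place of $u$. Then apply Lemma 5 $J$ times, duplicating a play whenever it has two continuations. We reach $(4n+3)\times2u$, together with a stopped play that certifies all further sizes at least $u$.

Make three moves of size $2u$. The first two each empty one entry. The third can produce either $2n\times4u$ or $n\times(2u,2u,4u)$. Next make $2n$ moves of size $2u-\beta$ and $2n$ moves of size $2u-\alpha$, each lowering a single entry. In this way three plays reach
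$$n\times(\alpha+\beta,\alpha+\beta,0),\qquad n\times(\beta,\beta,2\alpha),\qquad n\times(\alpha,\alpha,2\beta).$$
These will be the complete plays. The three triples occur on cuts of Queyranne's network.

As $\beta\le\alpha\le2\beta$, the third play certifies $n$ moves of size $2\beta$. Each play makes one move in each of its triples:
$$(\alpha+\beta,\alpha+\beta,0)\to(\alpha-\beta,\alpha-\beta,2\beta),$$
$$(\beta,\beta,2\alpha)\to(\beta,\beta,2\alpha-2\beta),\qquad(\alpha,\alpha,2\beta)\to(\alpha,\alpha,0).$$
We obtain the same three positions, permuted, with $(\alpha,\beta)$ replaced by $(\beta,\alpha-\beta)$. This can be done $\nu$ times, for $n\nu$ moves in all. The whole sequence of sizes is nonincreasing.

Within a triple, the moves with $b>0$ always lower the first two entries and raise the third. Hence each complete play has cost $O(n)$, independently of $\nu$. The stopped plays have total cost $O(\sum_{j\le J}2^j)=O(n)$.

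Lemma 3 gives a network with $O(n)$ arcs, integer capacities $O(n^22^\nu)$ and a run of at least $n\nu$ iterations. One section has the four weights as its starting entries, so the four paths are four successive augmentations. Take $n=\Theta(m)$ and $\nu=\log_2(U/n^2)-O(1)$, which is $\Omega(\log U)$ for $U\ge m^3$. #

## 4. Worst-case behavior under every tie-breaking rule

The run of Section 3 makes poor choices among widest paths. With more paths in the maximum flow, the network can force these choices.

**Theorem 6.** *For all sufficiently large $m$ and all $U\ge m^{10}$, there is a network with at most $m$ arcs and integer capacities at most $U$ on which forty augmentations yield a maximum flow, while every run of Capacity has $\Omega(m\log U)$ iterations.*

We describe the network here and analyze it in the Appendix.

A *skeleton* is an acyclic digraph with a nonnegative integer flow $Z$ from an entrance to an exit. *Forward* always refers to the direction of the skeleton. To *install it in reverse with step $\delta$* is to reverse its arcs and give them capacities $\delta Z$. Its forward residuals are then the flows on these arcs. We use the following skeletons.

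* A *sieve* has inner vertices $p_j,q_j$ for $1\le j\le4$. For each $j$ it has two arcs from the entrance to $p_j$ and two from $q_j$ to the exit, all with $Z=1$, and an arc $(p_j,q_j)$ with $Z=2$.
* A *cell* is the series composition of a sieve, an arc with $Z=8$ called the *gate*, and a second sieve.

A *cascade* is built on $k$ existing arcs with forward directions $(p_j,q_j)$, which form its *generation 0*. It has terminals $\sigma,\tau$, steps $\delta_1>\dots>\delta_k$, and a skeleton of value $r$. For each $g=1,\dots,k$ we add

* $r$ *feeds* $(\sigma,p_g)$ and $r$ *drains* $(q_{k-g+1},\tau)$, all of capacity $\delta_g$;
* for $1\le j\le k-g$, a copy of the skeleton with entrance $p_{j+g}$ and exit $q_j$, installed in reverse with step $\delta_g$. These copies form *generation $g$*.

Finally, let $H$ be the following acyclic digraph, which is the part of Queyranne's network used by his cycle. It has an entrance, an exit and three *special arcs* $(a_l,b_l)$. For $i=1,2,3$, a route $R_i$ from the entrance to the exit crosses the special arcs in order, the $i$-th backwards and the other two forwards. Its four remaining steps are arcs of its own, said to be of *class $i$*. Regard $R_i$ as a unit flow with value $-1$ on $(a_i,b_i)$. Then $Z_2=R_1+R_2$ and $Z_3=R_1+R_3$ are nonnegative flows of value 2.

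Fix $L\ge1$ and $\nu\ge3$, and put
$$n=5\cdot2^{L-1},\qquad\varepsilon_\ell=100^{-\ell},\qquad\eta=\frac{\varepsilon_{L+1}}{8n},\qquad\zeta=\frac{\varepsilon_{L+1}}{8n^2F_{\nu+2}} .$$
Level 0 consists of five cells in parallel from $s$ to $t$, not reversed, with capacities $Z$. For $\ell=0,\dots,L$, write $\varepsilon=\varepsilon_{\ell+1}$ and treat the $5\cdot2^\ell$ cells of level $\ell$ as follows.

**(a)** In each sieve of the $j$-th cell, build a cascade on the four middle arcs. Its terminals are those of the sieve, its skeleton is a single arc with $Z=1$, and its steps are
$$\gamma_{j,g}=(200-20g)\varepsilon+(-1)^gj\eta\qquad(1\le g\le4).$$
If $\ell>0$, also add for each $g$ two *access arcs* of capacity $\gamma_{j,g}$, one from $s$ to the entrance of the cell and one from its exit to $t$.

**(b)** If $\ell<L$, divide the cells into groups of five. On the gates of each group, build a cascade with terminals $s,t$, with the cell as skeleton, and with steps $25\varepsilon,24\varepsilon,\dots,21\varepsilon$. Its ten new cells belong to level $\ell+1$.

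**(c)** If $\ell=L$, divide the cells into $n$ pairs. For the $j$-th pair, with gates $(p_1,q_1)$ and $(p_2,q_2)$, put
$$\alpha=(2n+j)F_{\nu+1}\zeta,\qquad\beta=(2n+j)F_\nu\zeta,$$
$$\theta=25\varepsilon-(\alpha+\beta)/4,\qquad\kappa=3\theta+\alpha,\qquad\kappa'=\theta+\beta .$$
Attach a copy of $H$ with entrance $p_2$ and exit $q_1$. Reverse its arcs and give them capacities $\kappa Z_2+\kappa'Z_3$, except that the first special arc gets $2\beta$ instead of 0. Add feeds $(s,p_1)$ and drains $(q_2,t)$, four of each, with capacities $\kappa,\kappa,\kappa',\kappa'$. Add eight feeds $(s,p_2)$ and eight drains $(q_1,t)$ of capacity $\theta$. Add access arcs $(s,p_2)$ and $(q_1,t)$ of capacity $\varepsilon$.

The idea is that part (a) spreads the residual of each sieve over ten nearly equal arcs. The sieves are then too narrow for an augmentation of about one eighth of a gate. The augmentations of part (b) therefore cannot leave their cascade, and they double the number of cells.

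We close with two comments. First, the factor $m$ in Theorems 2 and 6 is avoided by a less greedy method in the spirit of scaling [4], [5]. For decreasing powers of two $\delta\le U$, send exactly $\delta$ units along augmenting paths for as long as possible. Each phase ends with a maximum flow for the capacities rounded down to multiples of $\delta$. If $k$ paths form a maximum flow, rounding their weights shows that less than $k\delta$ is then missing. So this method takes $O(k(1+\log U))$ steps.

Second, the least number of paths for which Theorem 6 holds lies between 4 and 40. We have not determined it.

## Appendix: Proof of Theorem 6

**Lemma 7.** *Suppose that the residuals along an acyclic digraph are $\delta Z+\rho$, where $Z$ is a nonnegative integer flow of value $r$ and $0\le\rho<\delta$ on every arc. Then $\delta$ units can be sent along a path $r$ times in succession, however the paths are chosen, and the residuals left are $\rho$.*

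**Proof.** Sending $\delta$ replaces $Z$ by an integer flow of value one less, which is nonnegative because $\rho<\delta$. While the value is positive, the support contains a path. When it is zero, the flow vanishes by acyclicity. #

**Lemma 8.** *Consider a cascade of part (a) or (b) on its own. Suppose that its added arcs carry no flow and that generation 0 has forward residuals $200\varepsilon$. Then any sequence of widest $(\sigma,\tau)$-augmentations begins by sending each of $\delta_1,\dots,\delta_k$ exactly $r$ times. This leaves forward residuals $200\varepsilon-r\delta_1$ in generation 0 and $(\delta_g-\delta_{g+1})Z$ in generation $g$, for $1\le g<k$.*

**Proof.** In both cases, all the stated final residuals lie in $[0,\delta_k)$. Suppose that the steps before $\delta_g$ have been sent as described, and that $\delta_g$ has been sent fewer than $r$ times. The feeds bound the capacity of a path by $\delta_g$. A path of this capacity enters at $p_g$ and leaves at $q_{k-g+1}$.

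Such a path can go forwards only through generations $g-1$ and $g$, since earlier generations have their final residuals and later ones carry no flow. It can go backwards only through generations at most $g$, since the skeleton has $Z=1$ on the arcs at its exit.

Consider the sequence
$$p_g,\ q_1,\ p_{g+1},\ q_2,\ \dots,\ p_k,\ q_{k-g+1}.$$
Each permitted passage leads to the next member, to an earlier member, or to some $p_i$ with $i<g$, which is a dead end. So an elementary path follows this sequence, forwards through generation $g-1$ and backwards through generation $g$. By Lemma 7, applied to each of these copies in the direction of travel, this can be done $r$ times. It fills generation $g$ and leaves the stated residuals in generation $g-1$. #

The next lemma restates Queyranne's cycle [7].

**Lemma 9.** *Let $H$ have forward residuals $\sum y_iR_i$, where $(y_1,y_2,y_3)$ is a permutation of $(\alpha+\beta,\alpha,\beta)$ and $\beta<\alpha\le2\beta$. Suppose that each special arc has capacity at least $2\beta$. Then a widest forward path has capacity $2\beta$. If $\alpha<2\beta$, it is unique, and augmenting along it replaces $(\alpha,\beta)$ by $(\beta,\alpha-\beta)$.*

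**Proof.** Let $y_i=\alpha+\beta$. The $l$-th special arc has forward residual $y_1+y_2+y_3-2y_l$. This is 0 for $l=i$, and $2\beta$ and $2\alpha$ for the other two. So $R_i$ has capacity $2\beta$. A path of capacity greater than $\alpha$ can advance towards the next special arc, or the exit, only by the arc of class $i$, and is therefore $R_i$. Augmenting along $R_i$ changes $y_i$ to $\alpha-\beta$. #

**The maximum flow.** Let $X$ consist of $s$ and the vertices of the first sieve of every cell. The arcs between $X$ and its complement are the gates and the arcs at the entrances of the copies of $H$. Only the five gates of level 0 are directed out of $X$. So the maximum value is 40, and forty unit augmentations through the skeletons of level 0 attain it.

**The levels.** Fix any run. We show that for each $\ell\le L$ it reaches a flow such that

1. the cells of level $\ell$ have forward residuals $\varepsilon_\ell Z$;
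2. the gates of earlier levels have forward residual 0;
3. the arcs added in part (a) of level $\ell$, or later, carry no flow.

The zero flow is such a flow for $\ell=0$. Assume one for $\ell$, and write $\varepsilon=\varepsilon_{\ell+1}$.

*Part (a).* Every arc that is added after this part and touches a vertex already present has capacity at most $100\varepsilon$. A wider path therefore avoids all later arcs, and can enter or leave a cell of level $\ell$ only at its entrance and exit. Each time it leaves $X$, it traverses such a cell forwards.

Since $2j\eta\le\varepsilon/2$, the numbers $\gamma_{j,g}$ are distinct and exceed $100\varepsilon$. The skeleton arcs with $Z=1$ have forward residual $100\varepsilon$, so Lemma 8 governs the wider paths through each sieve.

Let $\gamma_{j,g}$ be the largest step not yet sent. Its access arcs were too small for all earlier augmentations, so a path of this capacity exists. No cell admits a wider forward path, and only cell $j$ admits one this wide. Hence the path chosen leaves $X$ exactly once, through cell $j$, and never returns. It alters no other cell of level $\ell$ and no earlier gate.

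All the $\gamma_{j,g}$ are therefore sent, in decreasing order. Each gate of level $\ell$ is left with $800\varepsilon-\sum_g\gamma_{j,g}=200\varepsilon$. In each sieve, all residuals from a vertex $p_i$ to a vertex $q_{i'}$ are at most $20\varepsilon+2j\eta<21\varepsilon$.

*Part (b).* Consider a path of capacity at least $21\varepsilon$. It cannot reach the arcs added after this part, since those touching vertices already present have capacity at most $2\varepsilon$. It cannot traverse a sieve of level $\ell$ forwards.

The path can leave $X$ only inside one of the cascades of part (b). While in $X$, it can enter such a cascade only by a feed, so its first arc is a feed. It can leave that cascade only by a drain, or backwards through a first sieve. In the second case it is in $X$ and outside these cascades, and cannot leave $X$ again. So the path lies within a single cascade.

Lemma 8 thus applies to each cascade separately, however their augmentations are interleaved. The gates of level $\ell$ are left with $200\varepsilon-8\cdot25\varepsilon=0$, and the new cells with $\varepsilon Z$. This proves conditions 1 to 3 for $\ell+1$.

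*Part (c).* By the same argument, a path of capacity at least $21\varepsilon$ uses only the feeds, drains, gates and copy of $H$ of one pair. Note that $\kappa>2\kappa'$ and $\kappa'>\theta>24\varepsilon$, while $2\alpha<\varepsilon$.

Within a pair, a path wider than $\theta$ must go from $s$ through $p_1,q_1$, backwards through $H$, and through $p_2,q_2$ to $t$. By Lemma 7, applied to $\kappa Z_2$ and then to $\kappa'Z_3$, the pair receives the augmentations $\kappa,\kappa,\kappa',\kappa'$. Their sum is $200\varepsilon$, so both gates are left with forward residual 0. The forward residuals of $H$ become
$$\kappa Z_2+\kappa'Z_3=\theta(3Z_2+Z_3)+\alpha Z_2+\beta Z_3 .$$
By Lemma 7 again, eight augmentations of $\theta$ follow, forwards through $H$. They leave
$$\alpha Z_2+\beta Z_3=(\alpha+\beta)R_1+\alpha R_2+\beta R_3 .$$

**The final phase.** A path can now leave $X$ only by traversing a copy of $H$ forwards. The missing flow value is at most $6n^2F_{\nu+2}\zeta<\varepsilon_{L+1}$. The access arcs of part (c) are still unused, so they will always have room.

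Consider the numbers $2(2n+j)F_i\zeta$ for $1\le j\le n$ and $2\le i\le\nu$. Any two factors $2n+j$ have ratio less than $3/2$, and $F_{i+1}/F_i\ge3/2$. So these numbers are distinct, and are ordered first by $i$.

By Lemma 9, they are the successive capacities of the widest forward paths in the $n$ copies. Until every copy has reached $i=2$, exactly one copy is widest. The path chosen then leaves $X$ only once, along the unique widest route of that copy, and alters no other copy and no gate. Hence the run has at least $n(\nu-2)$ further iterations.

**The parameters.** The network has $O(n)$ arcs. All capacities are multiples of $\zeta/4$ and are at most 8. Multiplied by $4/\zeta$, they become integers at most
$$256\,n^2\,100^{L+1}F_{\nu+2}=O(n^92^\nu).$$
Take $n=\Theta(m)$ and $\nu=\log_2(U/n^9)-O(1)$, which is $\Omega(\log U)$ for $U\ge m^{10}$. #
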